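# The Bias of Constant-step Stochastic Approximation when the Markovian Noise Loses Ergodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic approximation with constant step-size $\alpha$, driven by a Markov chain whose kernel depends on the iterate and has several recurrent classes at the equilibrium $\theta^*$. Existing bias analyses exclude this situation, although it is generic when prices are adjusted against users with inertia. Assuming that the transitions between classes vanish at order $p$, we show under non-degeneracy conditions that the bias is $\alpha^{\zeta}(V+o(1))$, and we characterize $\zeta$ and $V$. If the classes push the iterate back at positive speed, then $\zeta=1/(p+1)$. If the averaged ODE is linearly stable, then $\zeta$ lies between $1/(p+2)$ and $1/(p+1)$ and is determined by an eigenvalue problem on the sphere. The exponent is not universal: with an affine drift, a quadratic kernel and the ODE $\dot\theta=-\theta$, the mean squared error can be of order $\alpha^\beta$ for any $\beta\in(1/2,2/3)$. No Richardson-Romberg scheme with fixed weights removes the leading bias in general, but a nonlinear extrapolation does.

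## 1 Introduction

Stochastic approximation (SA) [21] looks for the zero of a function that is only observed through noise. In many applications, the noise is a Markov chain that reacts to the algorithm, and the recurrence reads

$$\theta_{n+1}=\theta_n+\alpha\big(f(\theta_n,X_n)+M_{n+1}\big),\qquad \mathbf P(X_{n+1}=y\mid\mathcal F_n)=K_{X_n,y}(\theta_n).\tag{1}$$

Here $\theta_n\in\mathbb R^d$, $M$ is a martingale difference sequence, and $\alpha$ is a constant step-size. The average $\bar\theta_n=\frac1n\sum_{k\le n}\theta_k$ generally misses the equilibrium $\theta^*$, and the difference is called the bias.

Allmeier and Gast [1] computed this bias for smooth models. It equals $\alpha V+O(\alpha^2)$, and the mean squared error (MSE) is $O(\alpha)$. They require every $K(\theta)$ to be *unichain*, that is, to have a single recurrent class.

This assumption looks harmless, but the algorithm may itself drive the system to the point where it fails. Suppose that $\theta$ is a vector of prices, and that users change their choice with a probability proportional to what they would gain. Market-clearing prices make the users indifferent between several choices, and at these prices nobody switches. By linear programming duality, $K(\theta^*)$ then generically has $d+1$ recurrent classes (Section 4.2). The closer $\theta_n$ is to its target, the more slowly the noise mixes, and the Poisson equation on which bias analyses rely becomes singular.

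Our contribution is to compute the bias at such an equilibrium. Suppose that the transition probabilities between classes are of order $|\theta-\theta^*|^p$. Our first result (Theorem 1) covers the pricing example, in which the averaged drift stays away from zero near $\theta^*$. It shows that, for large $n$,

$$\bar\theta_n\approx\theta^*+V\alpha^{1/(p+1)},$$

where $V$ is the stationary mean of a piecewise deterministic process.

Our main results (Theorems 2 and 3) concern the situation of [1], in which the averaged ODE is linearly stable. We define a real number $\eta$ through a principal eigenvalue, and show that, apart from the borderline cases $\eta\in\{0,q\}$,

$$\frac1n\sum_{k\le n}|\theta_k-\theta^*|^q\approx V_q\,\alpha^{\zeta(q)},\qquad \zeta(q)=\frac q{p+2}+\frac{\min(q,\eta_+)}{(p+1)(p+2)},\tag{2}$$

where $\eta_+=\max(\eta,0)$. Likewise, the bias is $\alpha^{\zeta(1)}(V+o(1))$. The number $\eta$ can vary continuously with the coefficients of $K$. Losing the unichain property at a single point therefore replaces the classical exponent by a continuum of exponents, even for polynomial models.

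*Roadmap.* Section 2 reviews earlier work and Section 3 sets up the model. Section 4 contains the theorems and two examples. Section 5 proves the generator comparison on which all results rest. The remaining proofs are in the appendices.

## 2 Related work

For smooth models with ergodic noise, a bias of order $\alpha$ and its removal by extrapolation were established for i.i.d. noise in [7], for exogenous Markovian noise in [13, 14], and for $\theta$-dependent kernels in [1]. Recent extensions treat two time-scales [17, 18].

Other exponents are known to arise from the drift. A non-differentiable drift can produce a bias of order $\sqrt\alpha$, as shown in [23] and, for Markovian noise and $Q$-learning with ties, in [24]. A drift that is flat at $\theta^*$ changes the scale of the fluctuations [5]. In these works the exponent can be read from the local shape of the drift. In ours it comes from the noise, and the averaged drift can be linear.

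Non-ergodic noise has mainly been studied qualitatively. Borkar [4] and Karmakar and Bhatnagar [15] show that the iterates track a differential inclusion built from all stationary distributions. Specific rules whose kernel freezes at the target, such as regret matching [11], have their own convergence proofs. To our knowledge, none of these works determines the order of the bias or its constant.

Like [1], we compare generators, and we use perturbed test functions [20]. The reduction to recurrent classes is classical perturbation theory [6, 16]. Our first limit is a velocity-jump process, similar to the zig-zag limit of lifted Markov chains [3], and diffusion limits of such processes are well known when the rates do not degenerate [12]. Reading a power law from the second zero of a principal eigenvalue is an idea that we take from the theory of stochastic flows [2], and our radial test functions are of Lamperti type [19]. The new difficulty is that the steady state of (1) lives on two scales at once, and that these must be matched.

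## 3 Model and preliminaries

### 3.1 Model and first assumptions

The process $(\theta_n,X_n)$ is adapted to a filtration $(\mathcal F_n)$ and satisfies (1). It takes values in $\Theta\times\mathcal X$, where $\mathcal X$ is finite and $\Theta\subset\mathbb R^d$ is compact. We translate $\Theta$ so that $\theta^*=0$, and suppose that $0$ is an interior point.

- **(A1)** $\mathbb E[M_{n+1}\mid\mathcal F_n]=0$, and $|M_{n+1}|$ is bounded uniformly in $n$ and $\alpha$.
- **(A2)** The functions $f$ and $K$ are Lipschitz in $\theta$.

The variables $M_{n+1}$ and $X_{n+1}$ may be correlated.

### 3.2 Recurrent classes and stability assumptions

Let $\mathcal I$ be the set of recurrent classes of $K(0)$. Let $P$ be the matrix whose row $i$ is the stationary distribution of class $i$, and let $H_{x,i}$ be the probability that the chain $K(0)$ started at $x$ ends in class $i$. The *velocity* of class $i$ is $b_i=\sum_xP_{i,x}f(0,x)$.

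The spectral projection of $K(0)$ for the eigenvalue $1$ is $\Pi=HP$. For small $\theta$, let $\Pi(\theta)$ be the spectral projection of $K(\theta)$ for its $|\mathcal I|$ eigenvalues near $1$, and define

$$H(\theta)=\Pi(\theta)H\,(P\Pi(\theta)H)^{-1},\qquad \tilde Q(\theta)=PK(\theta)H(\theta)-I.$$

The matrix $\tilde Q(\theta)$ describes the transitions between classes. If $K(0)=I$, it is simply $K(\theta)-I$.

A function $u$ is *homogeneous of degree $q$* if $u(tz)=t^qu(z)$ for all $t>0$. A *gauge* is a smooth positive function on $\mathbb R^d\setminus\{0\}$ that is homogeneous of degree $1$.

- **(A3)** $\tilde Q(\theta)=Q(\theta)+O(|\theta|^{p+1})$, where $Q$ is continuous and homogeneous of degree $p\ge1$.
- **(A4)** There is a $C^2$ function $U$ with $U(0)=0$ such that $U(\theta)>0$ and $\sum_x\pi_xf(\theta,x)\cdot\nabla U(\theta)<0$, for all $\theta\in\Theta\setminus\{0\}$ and all stationary distributions $\pi$ of $K(\theta)$.

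Each $Q(z)$ is a rate matrix (Lemma 8). We distinguish two ways in which $0$ can be locally attracting.

- **(A5a)** *Ballistic case.* There is a gauge $W$ such that $\sum_i\varpi_ib_i\cdot\nabla W(z)<0$, for all $z\neq0$ and all stationary distributions $\varpi$ of $Q(z)$.
- **(A5b)** *Diffusive case.* Away from $0$, $Q$ is smooth and has a unique stationary distribution $\varpi(z)$. On the ball of radius $t$, $\tilde Q-Q$ has Lipschitz constant $O(t^p)$. The averaged drift satisfies $\bar f(\theta)=F(\theta)+O(|\theta|^2)$, where $F$ is homogeneous of degree $1$, smooth away from $0$, and $F\cdot\nabla W<0$ for some gauge $W$.

In (A5b), $\bar f(\theta)$ is the mean of $f(\theta,\cdot)$ under the stationary distribution of $K(\theta)$, which is unique for small $\theta\ne0$ by Lemma 8. To identify the exponent in this case, we add a non-degeneracy condition.

- **(A6)** $d\geq2$, no $b_i$ is zero, and for every $z\ne0$ the vectors $\{b_i:\varpi_i(z)>0\}$ span $\mathbb R^d$.

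### 3.3 The two limiting generators

The *velocity-jump process* on $\mathbb R^d\times\mathcal I$ moves at velocity $b_i$ and changes class at rates $Q(z)$. Its generator is

$$\mathcal T\phi(z,i)=b_i\cdot\nabla\phi(z,i)+\sum_jQ_{i,j}(z)\phi(z,j).$$

Assume now (A5b). For $z\neq0$ and a vector $e$ indexed by $\mathcal I$, let $\mathcal G(z)e$ be the unique solution $u$ of

$$Q(z)u+e=(\varpi(z)e)\mathbf 1,\qquad \textstyle\sum_iu_i=0.$$

The matrix $\mathcal G$ is smooth and homogeneous of degree $-p$. Lemma 8 shows that $\varpi b=0$, so $g=\mathcal Gb$ satisfies $Qg=-b$. For a function $\psi(z)$, define

$$\psi_1=g\cdot\nabla\psi,\qquad \psi_2=\mathcal G(b\cdot\nabla\psi_1),\qquad \mathcal L\psi=\sum_i\varpi_i\,b_i\cdot\nabla(g_i\cdot\nabla\psi).$$

These definitions give

$$\mathcal T(\psi+\psi_1+\psi_2)=\mathcal L\psi+b\cdot\nabla\psi_2.\tag{3}$$

We denote by $a(z)$ the symmetric matrix of second-order coefficients of $\mathcal L$.

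By homogeneity, $\mathcal L(|z|^\lambda\phi(z/|z|))=|z|^{\lambda-p-2}(\mathcal L_\lambda\phi)(z/|z|)$ for an operator $\mathcal L_\lambda$ on the unit sphere. Under (A6) this operator is elliptic, and its principal eigenvalue $\Lambda(\lambda)$ has the sign of $\lambda(\lambda-\lambda^*)$ for a unique real $\lambda^*$ (Lemma 11). We set

$$\eta=\lambda^*-p-2.$$

If $\varpi$ does not depend on $z$, then $\eta=-d$.

### 3.4 Discussion on the assumptions and limits

Assumption (A4) is the Lyapunov form of global attraction, and allows $K(\theta)$ to have several recurrent classes anywhere. If $K$ is $C^3$, then (A3) and the Lipschitz bound of (A5b) hold automatically with $p=2$. If $\bar f$ extends to a $C^2$ function that vanishes at $0$ with a Hurwitz Jacobian, as in [1], then the condition on $F$ holds.

The two cases are not exhaustive. We do not treat a nonzero leading drift $\varpi b$ that is only neutrally stable. When (A5b) holds without (A6), for instance when all velocities vanish, we only prove an upper bound. Our results identify the leading term, whose coefficient can vanish. In particular, if $Q$ is even, $F$ is linear and $\eta<1$, then the coefficient of the mean is zero by symmetry, while that of the MSE is not.

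### 3.5 Notations

The *drift* of a function $\Psi$ is $\mathbb E[\Psi(\theta_{n+1},X_{n+1})-\Psi(\theta_n,X_n)\mid\mathcal F_n]$. A *steady state* is a probability measure $\mu$ on $\Theta\times\mathcal X$ with the following property: if $\Psi$ and $e$ are continuous and the drift of $\Psi$ is at most $e(\theta_n,X_n)$ for all $n$, then $\mu(e)\ge0$.

By telescoping, every limit point of the time-averaged laws of $(\theta_n,X_n)$ is a steady state. Almost surely, so is every limit point of the empirical measures. This follows from the martingale law of large numbers, applied to a countable dense family of such pairs $(\Psi,e)$.

We write $\langle h\rangle=\mu(h)$. **All our estimates are uniform over steady states.** They therefore apply to all limit points of $\frac1n\sum_{k\le n}\mathbb E[h(\theta_k)]$, and almost surely to those of $\frac1n\sum_{k\le n}h(\theta_k)$. For a function $\phi(\theta,i)$, we set $\langle\phi\rangle=\mu(H\phi)$, which defines a joint law for $(\theta,i)$.

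The symbols $O$, $o$, $\lesssim$ and $\asymp$ refer to $\alpha\to0$ unless another variable is indicated. We put

$$\ell=\alpha^{1/(p+1)},\qquad s=\alpha^{1/(p+2)},\qquad r=\max(|\theta|,\ell),\qquad m(q)=\langle r^q\rangle\quad(q\in\mathbb R).$$

A smooth function $\phi$, which may depend on $\alpha$, has *order $\lambda$* if $|D^k\phi|\le C_kr^{\lambda-k}$ for all $k\ge0$, with $C_k$ independent of $\alpha$. We fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Gauges are normalized to be at most $|z|$.

## 4 Main results and illustrations

### 4.1 Theoretical results

In the following statements, $h$ is a continuous function that is homogeneous of degree $q>0$. The coordinates of $\theta$ give the bias, and $h=|\theta|^2$ gives the MSE.

> **Theorem 1.** Assume (A1)–(A4) and (A5a). Then $\langle|\theta|^q\rangle=O(\alpha^{q/(p+1)})$ for all $q>0$, and every limit point of the law of $(\theta/\ell,i)$ is a stationary law of $\mathcal T$. If $\mathcal T$ has only one stationary law $\nu$, then
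> $$\langle h\rangle=\alpha^{q/(p+1)}\big(\nu(h)+o(1)\big).$$

In the diffusive case, different moments can live on different scales. Recall the exponent $\zeta(q)$ from (2).

> **Theorem 2.** Assume (A1)–(A4) and (A5b). Then $\langle|\theta|^q\rangle=O(\alpha^{q/(p+2)})$ for all $q>0$. If (A6) also holds, then
> $$\lim_{\alpha\to0}\frac{\log\langle|\theta|^q\rangle}{\log\alpha}=\zeta(q).$$

The next result gives the constant.

> **Theorem 3.** Assume (A1)–(A4), (A5b), (A6) and $\eta\notin\{0,q\}$. Then
> $$\langle h\rangle=\alpha^{\zeta(q)}\big(V_h+o(1)\big),$$
> where $V_h$ is as follows.
>
> (i) If $q<\eta$, then $V_h=\nu(h)$, where $\nu$ is the unique stationary law of $\mathcal T$.
>
> (ii) If $q>\eta$, then $V_h=\int h\rho\,dz$. Here $\rho$ is the positive solution of $(\mathcal L+F\cdot\nabla)^*\rho=0$ on $\mathbb R^d\setminus\{0\}$ that is integrable at infinity. It is unique up to a factor, which is fixed by $\int\rho=1$ if $\eta<0$, and by the matching condition (13) if $\eta>0$.

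In both cases, $V_h>0$ for $h=|\theta|^q$. Neither the exponents nor the constants depend on the martingale noise.

### 4.2 Pricing users with inertia: Illustration of Theorem 1

A configuration $x\in\mathcal X$ has a utility $u(x)$ and an excess consumption $c(x)\in\mathbb R^d$. At prices $\theta$, its net utility is $v_x(\theta)=u(x)-\theta\cdot c(x)$. Prices follow the excess consumption, and users move to better configurations:

$$f(\theta,x)=c(x)-(\theta-\mathrm{proj}_{\mathcal B}\theta),\qquad K_{x,y}(\theta)=\kappa\,(v_y(\theta)-v_x(\theta))_+^p\quad(y\ne x).$$

For $p=1$, this is Smith's pairwise comparison rule [22]. The projection on a large ball $\mathcal B$ only keeps the iterates in a compact set $\Theta$. The constant $\kappa>0$ is small enough for $K$ to be stochastic on $\Theta$.

Consider the linear program that maximizes $\sum_x\beta_xu(x)$ over probability vectors $\beta$ with $\sum_x\beta_xc(x)=0$, and let $\theta^*\in\operatorname{int}\mathcal B$ solve its dual. We call the program *non-degenerate* if exactly $d+1$ configurations maximize $v_x(\theta^*)$, their vectors $c(x)$ are affinely independent, and the optimal $\beta$ charges all of them. This holds for generic feasible data.

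> **Proposition 4.** If (A1) holds, $p\geq 1$ and the program is non-degenerate, then Theorem 1 applies and $\nu$ is unique. Hence $\langle\theta\rangle=\theta^*+\alpha^{1/(p+1)}(V+o(1))$. If $d=1$ and the two velocities are $b_-<0<b_+$, then
> $$V=(\sigma_+-\sigma_-)\frac{\Gamma(2/(p+1))}{\Gamma(1/(p+1))},\qquad \sigma_\pm^{\,p+1}=\frac{(p+1)|b_\pm|}{\kappa(b_+-b_-)^p}.$$

For $p=5$, the model is four times differentiable near $\theta^*$. Yet, for $d=1$, its bias is of order $\alpha^{1/6}$ unless $b_+=-b_-$.

### 4.3 A continuum of exponents: Illustration of Theorems 2 and 3

> **Proposition 5.** For every $\eta\in(0,2)$, there is a model with $d=2$, $M=0$ and $f(\theta,x)=b_x-\theta$ with the following properties. The entries of $K$ are polynomials of degree at most two. For all $\theta\neq0$, $K(\theta)$ is unichain and $\bar f(\theta)=-\theta$. For some $V>0$,
> $$\langle|\theta|^2\rangle\sim V\alpha^{1/2+\eta/12}.$$
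> If $\eta<1$, replacing $-\theta$ by a suitable Lipschitz field gives $\langle\theta\rangle=\alpha^{1/4+\eta/12}(V'+o(1))$ with $V'\ne0$.

The first model violates the assumptions of [1] only through the matrix $K(0)$.

### 4.4 Consequences for extrapolation

Let $y(\alpha)=y^*+\alpha^\zeta(V+o(1))$, with $V\neq0$, be a coordinate of the long-run average. A Richardson-Romberg combination $\sum_kw_ky(t_k\alpha)$, with $\sum_kw_k=1$, cancels the leading term only if $\sum_kw_kt_k^\zeta=0$. This equation has finitely many real solutions $\zeta$, so no fixed weights work for all the models of Proposition 5.

Because the asymptotics are exact, Aitken's formula works without knowing $\zeta$:

$$y(\alpha)-\frac{(y(2\alpha)-y(\alpha))^2}{y(4\alpha)-2y(2\alpha)+y(\alpha)}=y^*+o(\alpha^\zeta).$$

## 5 Proof overview and generator method

### 5.1 Proof overview

The following heuristic guides the proof. At distance $t$ from $\theta^*$, the class changes every $t^{-p}$ steps, during which $\theta$ moves by $\alpha t^{-p}$. This is comparable to $t$ when $t\approx\ell$, so at that scale there is no averaging and one sees $\mathcal T$. Under (A5b), the iterate diffuses at larger distances, until the ODE takes over at $t\approx s$. Between the two scales, a dyadic shell of radius $t$ has mass proportional to $t^{-\eta}$. The $q$th moment thus comes from the inner scale if $q<\eta$, and from the outer scale if $q>\eta$.

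Proposition 6 compares the generator of (1) with $\mathcal T$ and $\mathcal L$, and expresses the errors through the moments $m(q)$. Theorem 1 follows from it. Proposition 7 transfers mass between the two scales, and gives Theorem 2. Theorem 3 then follows from two uniqueness results, Lemmas 13 and 14.

### 5.2 Comparison of generators

> **Proposition 6.** Assume (A1)–(A3). Let $\psi(\theta)$ have a gradient of order $\lambda-1$, and let $\phi(\theta,i)$ have order $\lambda$. Then:
>
> (i) $\langle b\cdot\nabla\psi\rangle=O(m(\lambda))$.
>
> (ii) $\langle Q\phi+\alpha b\cdot\nabla\phi\rangle=O(m(\lambda+p+1))$.
>
> (iii) If (A5b) holds and $\psi$ is constant on $\{|\theta|\le\ell\}$, then
> $$\langle F\cdot\nabla\psi+\alpha\mathcal L\psi+\alpha^2b\cdot\nabla\psi_2\rangle=O\big(m(\lambda+1)+\alpha\, m(\lambda-p-1)\big).$$

*Proof.* Write $(\theta,x)$ and $(\theta',x')$ for the states at times $n$ and $n+1$, and $\mathbb E_n$ for the expectation given $\mathcal F_n$. Since $|\theta'-\theta|=O(\alpha)=o(\ell)$, the quantity $r$ changes by a factor $1+o(1)$ in one step. We also use repeatedly that $\alpha\le r^{p+1}\lesssim r^2$.

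Say that a random variable has *average* $y+O(\varepsilon)$ if it lies between two continuous functions of $(\theta,x)$, independent of $n$, whose $\mu$-integrals are $y+O(\varepsilon)$. If the drift of a continuous function has average $y+O(\varepsilon)$, then $y=O(\varepsilon)$.

**Averaging inside the classes.** Let $e(\theta,x)$ have order $\lambda$, and let $Z$ satisfy $(I-K(0))Z=I-\Pi$. The drift of $Ze$ is $\Pi e-e+O(r^{\lambda+1}+\alpha r^{\lambda-1})$. Hence

$$\mu(e-\Pi e)=O(m(\lambda+1)).\tag{4}$$

Let $\mathbf 1_{\rm tr}$ be the indicator of the transient states of $K(0)$. As $\Pi\mathbf 1_{\rm tr}=0$, the choice $e=\mathbf 1_{\rm tr}(|\theta|^2+\ell^2)^{\lambda/2}$ gives

$$\mu(\mathbf 1_{\rm tr}r^\lambda)=O(m(\lambda+1)).\tag{5}$$

**Displacement of $\theta$.** Suppose only that $\nabla\phi$ has order $\lambda-1$. If $x$ is recurrent, then the rows $x$ and $x'$ of $H$ coincide, except with probability $O(r)$. Taylor's formula and (A1) therefore give

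$$\mathbb E_n[H\phi(\theta',x')-H\phi(\theta,x')]=\alpha\,(H\nabla\phi)(\theta,x)\cdot f(0,x)+O(\alpha r^\lambda+\alpha\mathbf 1_{\rm tr}r^{\lambda-1}).$$

The image of $(H\nabla\phi)\cdot f(0,\cdot)$ under $\Pi$ is $H(b\cdot\nabla\phi)$. By (4) and (5),

$$\mathbb E_n[H\phi(\theta',x')-H\phi(\theta,x')]\quad\text{has average}\quad\alpha\langle b\cdot\nabla\phi\rangle+O(\alpha\, m(\lambda)).\tag{6}$$

For $\phi=\psi$, the left side is the drift of $\psi$. This proves (i).

**Proof of (ii).** Let $\hat H$ be given by Lemma 8(b), and let $\Psi=\hat H\phi$. Its drift is

$$(K-I)\Psi+\mathbb E_n[\Psi(\theta',x')-\Psi(\theta,x')].$$

The first term is $HQ\phi+O(r^{\lambda+p+1})$. The function $(\hat H-H)\phi$ has local Lipschitz constant $O(r^\lambda)$, so the second term has the average given in (6). Since $\alpha\,m(\lambda)\le m(\lambda+p+1)$, this proves (ii).

**Proof of (iii).** Let $G=Hg+G^\flat$ be given by Lemma 8(c). The drift of $\psi+\alpha G\cdot\nabla\psi$ is

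$$\alpha\nabla\psi\cdot\big(f+(K-I)G\big)+O(\alpha^2r^{\lambda-2})+\alpha\,\mathbb E_n\big[(G\cdot\nabla\psi)(\theta',x')-(G\cdot\nabla\psi)(\theta,x')\big].$$

The first term is $\alpha F\cdot\nabla\psi+O(\alpha r^{\lambda+1})$, and the second is $O(\alpha^2r^{\lambda-p-1})$. In the third, $G^\flat\cdot\nabla\psi$ has local Lipschitz constant $O(r^{\lambda-p-1})$, and (6) applies to $\psi_1$, which has order $\lambda-p-1$. Dividing by $\alpha$, we get

$$\langle F\cdot\nabla\psi+\alpha b\cdot\nabla\psi_1\rangle=O\big(m(\lambda+1)+\alpha\,m(\lambda-p-1)\big).$$

Finally, $\psi_2$ has order $\lambda-2p-2$ and $Q\psi_2=\mathcal L\psi-b\cdot\nabla\psi_1$. Adding $\alpha$ times the estimate (ii) for $\psi_2$ gives (iii). ∎

We record one consequence. If $\phi$ is smooth with compact support, then $\ell^{-p-1}\phi(\theta/\ell,i)$ has order $-p-1$, and (ii) gives

$$\langle(\mathcal T\phi)(\theta/\ell,i)\rangle=O(\ell).\tag{7}$$

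By Echeverría's theorem [8, Theorem 4.9.17], a probability measure that integrates all such $\mathcal T\phi$ to zero is stationary. The martingale problem is well posed here, because the speeds are bounded and the rates are locally bounded. Hence every weak limit of the laws of $(\theta/\ell,i)$ is stationary for $\mathcal T$.

### 5.3 From the generators to the moments

*Proof of Theorem 1.* Apply Lemma 9 on the unit sphere and extend by homogeneity. This gives a function $\phi(z,i)$, smooth and homogeneous of degree $-p$, with $b\cdot\nabla W+Q\phi\le-c<0$.

Let $\omega=\chi(W/\ell)W^q$, and let $\psi$ be a function of $W$ with $\nabla\psi=\omega\nabla W$. Add Proposition 6(i) for $\psi$ to Proposition 6(ii) for $\omega\phi$, which has order $q-p$. We obtain

$$\langle\omega\rangle\lesssim\alpha\,m(q-p-1)+m(q+1).$$

Now $r^q\lesssim\omega+\alpha r^{q-p-1}$, and $m(q+1)=o(m(q))$ by Lemma 10. Hence $m(q)\lesssim\ell^{p+1}m(q-p-1)$. Starting from $m(0)=1$ and using Jensen's inequality, we get $m(q)\lesssim\ell^q$ for all $q>0$. Thus $\theta/\ell$ has bounded moments of all orders, and (7) completes the proof. ∎

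The counterpart of this estimate in the diffusive case is proved in Appendix B.

> **Proposition 7.** Assume (A1)–(A4) and (A5b). Then
> $$m(q+t)\lesssim s^t\,m(q)\qquad\text{for all }q\in\mathbb R,\ t\ge0.\tag{8}$$
> If (A6) also holds and $J=\ell\,m(\eta-1)$, then
> $$m(q)\asymp J\ell^{\,q-\eta}\ \text{ for }q<\eta,\qquad m(q)\asymp Js^{\,q-\eta}\ \text{ for }q>\eta.\tag{9}$$

## 6 Conclusion / discussion

The bias of constant-step SA can be computed when the noise is not ergodic at the equilibrium. Its order is then a property of the kernel, and need not be determined by the ODE or by the smoothness of the model. Three questions remain open: the exact asymptotics when $\eta\in\{0,q\}$, the exponent when (A6) fails, and the next term of the mean when the leading one vanishes by symmetry.

# Appendix

## A Details of the examples

### A.1 Proof of Proposition 4

**The assumptions.** The $d+1$ optimal configurations are the absorbing states of $K(\theta^*)$, and all other states are transient. These configurations form a closed set for $K(\theta^*+z)$ when $z$ is small. Hence (A3) holds without remainder, with $b_i=c(i)$ and $Q_{i,j}(z)=\kappa(z\cdot(b_i-b_j))_+^p$ for $j\neq i$.

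By non-degeneracy, $\min_iz\cdot b_i<0$ for $z\ne0$. The stationary distributions of $Q(z)$ are carried by the minimizers, which gives (A5a) with $W=|z|$. The same inequality shows that $\theta^*$ is the unique minimizer of $D=\max_xv_x$.

The stationary distributions of $K(\theta)$ are carried by the maximizers of $v_x(\theta)$. For such an $x$ and $\theta\neq\theta^*$,

$$(\theta-\theta^*)\cdot f(\theta,x)\le(\theta-\theta^*)\cdot c(x)\le D(\theta^*)-D(\theta)<0.$$

This gives (A4) with $U=|\theta-\theta^*|^2$.

**Uniqueness.** Under an ergodic stationary law of $\mathcal T$, the mean velocity is zero. The class marginal is therefore $\beta$, and every class is visited. Given the sequence of classes visited up to time $t$, the jump times have a density. By affine independence, so does the position once every class has been visited. Thus every ergodic law is absolutely continuous.

Suppose that there are two ergodic laws. Let $S$ be the set of starting points from which the empirical measure converges almost surely to the first. The process cannot leave $S$, and both $S$ and its complement have positive Lebesgue measure.

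Replace the rates by $\beta_j(z\cdot(b_i-b_j))_+$. The path laws on finite intervals remain equivalent, so the new process cannot leave $S$ either. It has the stationary law $\mathcal N(0,I)\otimes\beta$, because $\sum_j\beta_j\,z\cdot(b_j-b_i)=-z\cdot b_i$. Under this law, $\mathbf 1_S$ must therefore take almost surely the same value at times $0$ and $t$.

Paths without a jump show that $\mathbf 1_S(\cdot,i)$ is invariant, almost everywhere, under translations along $b_i$. For almost every $z$, one of the two rates between $i$ and $j$ is positive, so paths with one jump show that $\mathbf 1_S(\cdot,i)=\mathbf 1_S(\cdot,j)$ almost everywhere. Hence $\mathbf 1_S$ is almost everywhere constant, a contradiction.

**Dimension one.** The densities $\rho(z)/|b_\pm|$ solve the stationary equations when $\rho'=(Q_{-,+}/|b_-|-Q_{+,-}/b_+)\rho$. This gives $\rho(z)\propto\exp(-|z/\sigma_\pm|^{p+1})$ for $\pm z\ge0$, whose mean is $V$. ∎

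### A.2 Proof of Proposition 5

Let $e_1,\dots,e_{14}$ be equally spaced unit vectors in $\mathbb R^2$, and fix $\tau\ge0$. Define

$$u_j=\frac{(z\cdot e_j)^2}{|z|^2},\qquad k_j=|z|^2(1+\tau u_j).$$

A state is a pair $(j,\xi)$ with $\xi\in\{0,1\}^6$, and its velocity is $e_j$. The matrix $Q^0(z)$ has the following transitions.

- Each bit of $\xi$ goes from $1$ to $0$ at rate $|z|^2$.
- The first two bits go from $0$ to $1$ at rate $\tau|z|^2u_j$, and the last four at rate $\tau|z|^2(1-u_j)$.
- If $\xi=0$, the direction $j$ is resampled uniformly at rate $|z|^2$.
- The direction is reversed at rate $\frac12(k_j-|z|^2\mathbf 1_{\xi=0})$.

All these rates are nonnegative quadratic forms. We take for $\Theta$ the unit disk, which is invariant when $\alpha\le1$, and $K=I+\varepsilon Q^0$ with $\varepsilon$ small. Each state is then a class, $p=2$ and $Q=\varepsilon Q^0$.

For $z\ne0$, every state leads to every $(j,0)$, so $Q(z)$ is unichain and (A6) holds. By detailed balance, direction $j$ has stationary probability proportional to $(1+\tau u_j)^2\,w(u_j)$, where $w(u)=(1+\tau(1-u))^4$. Opposite directions are equally likely, so $\bar f(\theta)=-\theta$. Thus (A4) and (A5b) hold.

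The function $e_j/k_j$ sums to zero over $j$, and $Q^0$ maps it to $-e_j$. Writing $\partial_j=e_j\cdot\nabla$, and using $\partial_jk_j=2(1+\tau)z\cdot e_j$, we get

$$\mathcal L\psi=\frac{c}{|z|^2}\sum_jw(u_j)\Big[(1+\tau u_j)\,\partial_j^2\psi-2(1+\tau)\frac{z\cdot e_j}{|z|^2}\,\partial_j\psi\Big],$$

where $1/c=\varepsilon\sum_j(1+\tau u_j)^2w(u_j)$.

In the polar frame, all coefficients in these sums are trigonometric polynomials of degree at most $12$ in the angle between $z$ and $e_j$. Averages over the 14 directions thus equal averages over the circle. Consequently $c$ is constant, and $\mathcal L$ commutes with rotations and reflections.

Let $u=\cos^2t$ with $t$ uniform. The displayed formula shows that $\mathcal L|z|^\lambda$ is a positive multiple of

$$\lambda\,\mathbb E\big[w(u)\big((1+\tau u)(1+(\lambda-2)u)-2(1+\tau)u\big)\big].$$

Since $\eta=\lambda^*-4$, this yields

$$\eta=\frac{\mathbb E[w(u)((2+\tau)u-1)]}{\mathbb E[w(u)\,u\,(1+\tau u)]}-2.$$

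This continuous function of $\tau$ equals $-2$ at $\tau=0$. As $\tau\to\infty$, it tends to

$$\frac{\mathbb E[(1-u)^4u]}{\mathbb E[(1-u)^4u^2]}-2=2,$$

because $u$ has the law $\mathrm{Beta}(\frac12,\frac12)$. It therefore takes every value in $(0,2)$, and Theorem 3 gives the first claim.

For the second claim, let $\rho_0=|z|^{-\eta-2}$. The operators $\mathcal L$ and $\rho_0^{-1}\operatorname{div}(\rho_0a\nabla\,\cdot)$ differ by a first-order operator, which is radial by symmetry. Both annihilate $|z|^{\eta+4}$, so they are equal.

Take $W=(2|z|+z_1)/3$, $F=-a\nabla(W^4)$ and $f(\theta,x)=b_x+F(\theta)$. The field $F$ is Lipschitz and homogeneous of degree $1$, and $F\cdot\nabla W<0$. It is proportional to $1/\varepsilon$, so for small $\varepsilon$ the set $\Theta=\{W\le1/3\}$ is invariant for all small $\alpha$. Assumption (A4) holds with $U=W^4$, and $\rho$ is proportional to $\rho_0e^{-W^4}$. For $\eta<1$, the integral $\int z_1\rho\,dz$ is a positive multiple of

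$$\int_0^{2\pi}\cos t\,(2+\cos t)^{\eta-1}dt<0.\qquad∎$$

## B Proof of the main results

### B.1 Proof of Proposition 7

**Step 1: the iterate does not go beyond the scale $s$.** Let $\psi$ be a function of $W$ with $\nabla\psi=\chi(W/\ell)W^\lambda\nabla\log W$. Then

$$F\cdot\nabla\psi\le-cr^\lambda+C\alpha r^{\lambda-p-2},$$

where the last term accounts for the region $W\le2\ell$. Both $\alpha\mathcal L\psi$ and $\alpha^2b\cdot\nabla\psi_2$ are $O(\alpha r^{\lambda-p-2})$. Proposition 6(iii) and Lemma 10 give $m(\lambda)\lesssim s^{p+2}m(\lambda-p-2)$ for every real $\lambda$. Iterating and using Hölder's inequality proves (8).

Assume now (A6). For $\sigma>0$, define

$$A_\sigma=\ell^\sigma m(\eta-\sigma),\qquad B_\sigma=s^{-\sigma}m(\eta+\sigma).$$

We must show that all these quantities are comparable to $J=A_1$. The first is nonincreasing in $\sigma$, because $r\geq\ell$. By (8), the second is nonincreasing up to constants.

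If $\nabla\psi$ has order $\lambda^*-1$ and vanishes on $\{|\theta|\le\ell\}$, then Proposition 6(iii) and (8) give

$$\langle\alpha^{-1}F\cdot\nabla\psi+\mathcal L\psi+\alpha b\cdot\nabla\psi_2\rangle=O(m(\eta+1))=O(sB_1).\tag{10}$$

Fix $\sigma\in(0,1)$, and let $R$ and $\gamma$ be as in Lemma 11.

**Step 2: $B_\sigma\lesssim A_1$.** Let $w(t)=\exp(-t^\sigma-\kappa t^{p+2})$, and take

$$\nabla\psi=R^{\lambda^*}\chi(R/\ell)\,w(R/s)\nabla\log R.$$

By (14), on $\{R\ge2\ell\}$ the quantity $\alpha^{-1}F\cdot\nabla\psi+\mathcal L\psi$ equals

$$R^{\lambda^*}w(R/s)\Big[\frac{F\cdot\nabla\log R-\kappa(p+2)\gamma R^{p+2}}{\alpha}-\sigma\gamma\,(R/s)^\sigma\Big].$$

The functions $F\cdot\nabla\log R$ and $\gamma R^{p+2}$ are homogeneous of degree $0$, and the second is positive. For a large constant $\kappa$, the expression is therefore at most $-c\,r^\eta(r/s)^\sigma w(R/s)$.

On $\{R\le2\ell\}$, both $\alpha^{-1}F\cdot\nabla\psi+\mathcal L\psi$ and $r^\eta(r/s)^\sigma$ are $O(\ell r^{\eta-1})$. The same bound holds everywhere for $\alpha b\cdot\nabla\psi_2$. Hence (10) gives

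$$\langle r^\eta(r/s)^\sigma w(R/s)\rangle\lesssim A_1+sB_1.$$

By (8) and Markov's inequality, at least half of $m(\eta+\sigma)$ comes from $\{r\le Cs\}$, where $w(R/s)$ is bounded below. The left side is thus $\gtrsim B_\sigma$. As $sB_1=o(B_\sigma)$, the claim follows.

**Step 3: $A_\sigma\lesssim B_1$.** Let $\psi$, $v$, $\phi$ and $\Xi$ be given by Lemma 12. Apply (10) to $\ell^{\lambda^*}\psi(\theta/\ell)$. Apply Proposition 6(ii) to $\ell^{\eta-p}\phi(\theta/\ell,i)$, which has order $\eta-p$. By (3) and homogeneity, the sum of the two estimates is

$$\ell^\eta\langle\Xi(\theta/\ell,i)\rangle+\alpha^{-1}\big\langle R^{\lambda^*}v(R/\ell)\,F\cdot\nabla\log R\big\rangle=O(sB_1).\tag{11}$$

The first term is $\asymp A_\sigma$, and the second is $O(B_{p+2})=O(B_1)$. This proves the claim.

**Conclusion.** For $\sigma\in(0,1)$, we have shown that

$$A_1\le A_\sigma\lesssim B_1\lesssim B_\sigma\lesssim A_1.$$

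For $\sigma>1$, monotonicity gives $A_\sigma,B_\sigma\lesssim J$. The reverse bounds follow from the convexity of $\log A_\sigma$ and $\log B_\sigma$, used at the points $\frac12<1<\sigma$. This is (9). ∎

### B.2 Proof of Theorem 2

The upper bound is (8) with $q=0$. Under (A6), the Cauchy–Schwarz inequality gives

$$J\le m(\eta)\le\sqrt{m(\eta-\sigma)m(\eta+\sigma)}\lesssim(s/\ell)^{\sigma/2}J$$

for every $\sigma>0$. Thus (9) extends to $q=\eta$ up to a factor $\alpha^{o(1)}$. Since $m(0)=1$,

$$J\asymp\ell^\eta\ \text{ if }\eta>0,\qquad J\asymp s^\eta\ \text{ if }\eta<0,\qquad J=\alpha^{o(1)}\ \text{ if }\eta=0.\tag{12}$$

Substituting in (9) gives $m(q)=\alpha^{\zeta(q)+o(1)}$.

It remains to replace $r$ by $|\theta|$, for which it suffices that $\langle|\theta|^q\rangle\gtrsim\ell^q$. If this failed along a sequence, (7) would give a stationary law of $\mathcal T$ carried by $\{z=0\}$. This is impossible, because no velocity is zero. ∎

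### B.3 Proof of Theorem 3

Suppose first that $\eta>0$. By (9) and (12), the moments of $\theta/\ell$ of positive order less than $\eta$ are bounded. By (7) and Lemma 13, the law of $(\theta/\ell,i)$ converges to the unique stationary law $\nu$, together with these moments. This proves (i).

For (ii), let $\rho_\alpha$ be the law of $z=\theta/s$ multiplied by $(s/\ell)^{\eta_+}$. Then $\langle h\rangle=\alpha^{\zeta(q)}\rho_\alpha(h)$. By (9) and (12),

$$\int\max(|z|,\ell/s)^t\,d\rho_\alpha\asymp1\qquad\text{for all }t>\eta.$$

Using a slightly smaller and a slightly larger exponent, we see that the regions near $0$ and near infinity contribute uniformly little to these integrals. Every sequence therefore has a subsequence along which $\rho_\alpha$ converges vaguely on $\mathbb R^d\setminus\{0\}$ to a nonzero measure $\rho$ that is finite at infinity. Along it, the integrals of continuous homogeneous functions of degree larger than $\eta_+$ converge. If $\eta<0$, so does the total mass.

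Let $\psi$ be smooth with compact support in $\mathbb R^d\setminus\{0\}$. Apply (10) to $s^{\lambda^*}\psi(\theta/s)$ and divide by $J$. The term in $\psi_2$ carries a factor $\alpha/s^{p+1}=s$, so

$$\rho_\alpha(\mathcal L\psi+F\cdot\nabla\psi)=O(s).$$

By Lemma 14, $\rho$ is determined up to a factor.

If $\eta<0$, this factor is fixed by $\int\rho=1$. If $\eta>0$, take $\sigma=1/2$ in (11) and divide by $\ell^\eta$. The function $\Xi$ grows like $|z|^{\eta-1/2}$, the function $v$ is bounded and tends to $1$, and $\lambda^*>\eta$. We can thus pass to the limit in both terms:

$$\nu(\Xi)+\int R^{\lambda^*}(F\cdot\nabla\log R)\,\rho\,dz=0.\tag{13}$$

As $\nu(\Xi)>0$, this equation fixes the factor. All subsequences have the same limit, which proves (ii). ∎

## C Technical lemmas

### C.1 Reduction to the recurrent classes

> **Lemma 8.** Assume (A2).
>
> (a) Under (A3), each $Q(z)$ is a rate matrix. If $K$ is $C^3$, then (A3) and the Lipschitz bound of (A5b) hold with $p=2$.
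>
> (b) Under (A3), there is a Lipschitz function $\hat H$ on $\Theta$ with $\hat H(0)=H$ and $(K-I)\hat H=HQ+O(|\theta|^{p+1})$.
>
> (c) Under (A3) and (A5b), $K(\theta)$ is unichain for small $\theta\ne0$, and $\varpi b=0$. There is a function $G=Hg+G^\flat$ on $(\Theta\setminus\{0\})\times\mathcal X$ with $f+(K-I)G=F+O(|\theta|^2)$, where $G^\flat=O(|\theta|^{1-p})$ has local Lipschitz constant $O(|\theta|^{-p})$.

*Proof.* Near $0$, the matrices $\Pi(\theta)$, $H(\theta)$, $\tilde Q(\theta)$ and

$$Z(\theta)=(I-K(\theta)+\Pi(\theta))^{-1}(I-\Pi(\theta))$$

are analytic functions of $K(\theta)$ [16, Chapter II]. The columns of $H(\theta)$ form a basis of the range of $\Pi(\theta)$, which contains $\mathbf 1$, and $PH(\theta)=I$. Hence

$$(K-I)H(\theta)=H(\theta)\tilde Q,\qquad H(\theta)\mathbf 1=\mathbf 1,\qquad (I-K)Z(\theta)=I-\Pi(\theta).$$

(a) Let $\theta=\varepsilon z$ and $n=\lfloor t\varepsilon^{-p}\rfloor$. As $\varepsilon\to0$, the matrix $PK^nH(\theta)=(I+\tilde Q)^n$ tends to $e^{tQ(z)}$. It is within $O(\varepsilon)$ of the stochastic matrix $PK^nH$. So $e^{tQ(z)}$ is stochastic for all $t\geq0$, and $Q(z)$ is a rate matrix.

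If $K$ is $C^3$, so is $\tilde Q$. By the same argument, its linear term is a rate matrix at both $z$ and $-z$, and therefore vanishes. Taylor's formula gives the claim.

(b) Add to $H$ the difference $H(\theta)-H$ multiplied by a smooth cutoff around $0$. The estimate follows from (A3) near $0$, and from boundedness elsewhere.

(c) Let $\tilde b=P\Pi(\theta)f$. It is Lipschitz, $\tilde b(0)=b$, and $\Pi(\theta)f=H(\theta)\tilde b$. Write

$$|\theta|^{-p}\tilde Q(\theta)=Q(\theta/|\theta|)+E(\theta),$$

where $E=O(|\theta|)$ has a bounded local Lipschitz constant. Consider the linear system in $(u,\beta)$

$$(Q(\theta/|\theta|)+E)u+\tilde b=\beta\mathbf 1,\qquad \textstyle\sum_iu_i=0.$$

It is uniformly invertible for $E=0$, hence also for small $\theta$. In particular, the kernel of $\tilde Q(\theta)$ contains only constants, so $K(\theta)$ is unichain. This uses only the conditions of (A5b) on $Q$ and $\tilde Q$.

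The solution is a smooth function of $(\theta/|\theta|,E,\tilde b)$. Thus $\beta=\varpi b+O(|\theta|)$, and $u$ differs from its value at $(E,\tilde b)=(0,b)$ by a term that is $O(|\theta|)$ and has a bounded local Lipschitz constant.

The function $G=Z(\theta)f+|\theta|^{-p}H(\theta)u$ satisfies $f+(K-I)G=\beta\mathbf 1$. Hence $\beta=\bar f(\theta)=F(\theta)+O(|\theta|^2)$, which forces $\varpi b=0$. The bounds on $G^\flat=G-Hg$ follow from those on $u$. We extend $G^\flat$ to $\Theta$ by a cutoff, as in (b). ∎

### C.2 Correctors and localization

> **Lemma 9.** Let $A(z)$ be a rate matrix and $e(z)$ a vector, both continuous on a compact subset of $\mathbb R^d$. Suppose that $\pi e(z)<0$ for every stationary distribution $\pi$ of $A(z)$. Then there are a smooth function $G$ and $c>0$ such that $e+AG\le-c$ on this set.

*Proof.* Fix $z$, and let $\Pi_z$ be the ergodic projection of $A(z)$. The equation $e(z)+A(z)G_z=\Pi_ze(z)$ has a solution $G_z$. Its right side is negative, because the rows of $\Pi_z$ are stationary distributions. By continuity, $e+AG_z<0$ near $z$. This inequality is preserved by convex combinations, so we can glue finitely many $G_z$ with a smooth partition of unity. ∎

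> **Lemma 10.** Assume (A1)–(A4). Then $\mu(|\theta|>\varepsilon)=O(\alpha^k)$ for all $\varepsilon,k>0$. Consequently, $m(q+1)=o(m(q))$ for all real $q$.

*Proof.* Let $0<u<u'$. Lemma 9 gives a smooth $G$ with $f\cdot\nabla U+(K-I)G\le-c$ on $\Theta\cap\{U\ge u\}$. Let $\Phi$ be smooth and nondecreasing, with $\Phi'=0$ below $(u+u')/2$ and $\Phi'=1$ above $u'$.

The drift of $\Phi(U)+\alpha\Phi'(U)G$ is at most $-c\alpha\Phi'(U)+O(\alpha^2)$. For small $\alpha$, it vanishes on a fixed neighborhood of $\{U\le u\}$. Hence $\mu(U>u')\lesssim\alpha\,\mu(U>u)$. Iterating over finitely many levels gives the first claim.

For the second, use $m(q+1)\le\varepsilon\,m(q)+C_\varepsilon\,\mu(|\theta|>\varepsilon)$ for $\ell<\varepsilon$, together with $m(q)\gtrsim\ell^{|q|}$. ∎

### C.3 The exponent and the test functions

In the rest of the appendix, we assume (A2), (A3), (A5b) and (A6).

> **Lemma 11.** The matrix $a(z)$ is positive definite, and $\Lambda(\lambda)$ has the sign of $\lambda(\lambda-\lambda^*)$ for a unique real $\lambda^*$. There is a gauge $R$ such that, with $\gamma=(\nabla\log R)^Ta\,\nabla\log R\asymp|z|^{-p-2}$,
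> $$\nabla\psi=R^{\lambda^*}v(R)\nabla\log R\quad\Longrightarrow\quad\mathcal L\psi=\gamma R^{\lambda^*+1}v'(R)\tag{14}$$
> for every smooth $v$. If $\varpi$ is constant, then $\eta=-d$.

*Proof.* Since $Qg=-b$,

$$\xi^Ta\xi=\tfrac12\sum_{i\ne j}\varpi_iQ_{i,j}(\xi\cdot g_i-\xi\cdot g_j)^2.$$

If this vanishes, then $\xi\cdot g$ is constant on the support of $\varpi$. Then $\xi\cdot b=0$ on this support, and $\xi=0$ by (A6).

We use the Krein–Rutman theorem for an elliptic operator with smooth coefficients on a compact connected manifold: its principal eigenvalue is real and algebraically simple, with positive eigenfunctions for the operator and its adjoint. Two consequences follow. First, $\Lambda(\lambda)$ and the normalized eigenfunction $\phi_\lambda$ are analytic in $\lambda$ [16, Chapter VII]. Second, if $\phi>0$ and $\mathcal L_\lambda\phi$ has a constant sign, then $\Lambda(\lambda)$ has this sign.

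We have $\Lambda(0)=0$ and $\phi_0=1$. For large $|\lambda|$, ellipticity gives $\mathcal L_\lambda1>0$, so $\Lambda(\lambda)>0$. The continuous extension of $\Lambda(\lambda)/\lambda$ therefore has a zero $\lambda^*$.

If $\lambda^*\ne0$, take $R=|z|\phi_{\lambda^*}^{1/\lambda^*}$. If $\lambda^*=0$, take $\log R=\log|z|+\partial_\lambda\phi_\lambda|_{\lambda=0}$ and differentiate the eigenvalue equation at $\lambda=0$. In both cases $\mathcal L\log R=-\lambda^*\gamma$, and the chain rule gives (14). Moreover, $\gamma>0$ because $z\cdot\nabla\log R=1$. Equation (14) implies $\mathcal LR^\lambda=\lambda(\lambda-\lambda^*)\gamma R^\lambda$, which gives the sign of $\Lambda$.

If $\varpi$ is constant, take $\nabla\psi=R^\lambda\nabla\log R$ with $\lambda=p+2-d$. Then $\mathcal L\psi=(\lambda-\lambda^*)\gamma R^\lambda$ is the divergence of a field that is homogeneous of degree $1-d$. Its integral over an annulus is zero, so $\lambda^*=\lambda$. ∎

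> **Lemma 12.** Let $\sigma\in(0,1)$, $v(t)=\chi(t)(1-t^{-\sigma})$ and $\nabla\psi=R^{\lambda^*}v(R)\nabla\log R$. There is a smooth compactly supported $\phi(z,i)$ such that $\Xi=\mathcal T(\psi+\psi_1+\psi_2+\phi)$ satisfies
> $$c(1+|z|)^{\eta-\sigma}\le\Xi(z,i)\le C(1+|z|)^{\eta-\sigma}\qquad\text{for all }(z,i).$$

*Proof.* Let $\hat\psi=\psi+\psi_1+\psi_2$. By (3) and (14), for large $|z|$,

$$\mathcal T\hat\psi=\sigma\gamma R^{\lambda^*-\sigma}+O(|z|^{\eta-p-1})\asymp|z|^{\eta-\sigma}.$$

It thus suffices to modify $\hat\psi$ on a compact set so that $\mathcal T\hat\psi$ becomes positive everywhere.

Write $\psi=u(R)$. For large $R$, the differences $u(2R)-u(R)$ and $u(R)-u(R/2)$ are $\asymp R^{\lambda^*}$, while $\hat\psi-\psi=O(R^{\lambda^*-p-1})$. We can therefore choose $L$ such that

$$u(R/2)<\hat\psi<u(2R)\quad\text{and}\quad\mathcal T\hat\psi>0\qquad\text{on }\{R\ge L\}.$$

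Let $\Phi$ be smooth and convex, constant below $u(4L)$, and equal to the identity above $u(8L)$. The function $\Phi(\hat\psi)$ is constant on $\{L\le R\le2L\}$. Let $\Psi$ be equal to it on $\{R\geq L\}$, and to the same constant on $\{R\le L\}$. Convexity gives $\mathcal T\Phi(\hat\psi)\ge\Phi'(\hat\psi)\mathcal T\hat\psi$, so $\mathcal T\Psi\ge0$ everywhere. On $\{R\ge16L\}$, we have $\Psi=\hat\psi$ and $\mathcal T\Psi>0$.

Finally, let $\phi^0(z,i)$ be smooth, compactly supported, and equal to $\exp(\kappa b_i\cdot z)$ near $\{R\le16L\}$. On this set,

$$\mathcal T\phi^0\ge(\kappa|b_i|^2+Q_{i,i})\phi^0>0$$

for large $\kappa$, because $b_i\ne0$. For small $\varepsilon>0$, the function $\phi=\Psi+\varepsilon\phi^0-\hat\psi$ has the required property. ∎

### C.4 Characterization of $V$

> **Lemma 13.** The generator $\mathcal T$ has at most one stationary law.

*Proof.* Fix $z_0\ne0$ and a class $j$ in the support $S$ of $\varpi(z_0)$. The positive entries of $Q(z_0)$ remain positive near $z_0$. From any class, there is a path along these entries that visits all of $S$ and ends in $j$.

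The velocities of $S$ span $\mathbb R^d$, and $\sum_{i\in S}\varpi_i(z_0)b_i=0$. Hence every sufficiently small displacement is obtained along this path with small positive holding times. These holding times have a positive density when the process is stopped at an independent exponential time.

There is thus an open ball $B$ around $z_0$ with the following property: from any point of $B\times\mathcal I$, the stopped process charges every subset of $B\times\{j\}$ of positive Lebesgue measure. A stationary law that charges $B\times\mathcal I$ then charges all these subsets too.

No stationary law is carried by $\{z=0\}$, and $\mathbb R^d\setminus\{0\}$ is connected. Every stationary law therefore charges all such balls, so no two stationary laws are mutually singular. Distinct ergodic laws are mutually singular, and the claim follows. ∎

> **Lemma 14.** Let $\mathcal A=\mathcal L+F\cdot\nabla$. Any two nonzero nonnegative Radon measures on $\mathbb R^d\setminus\{0\}$ that solve $\mathcal A^*\rho=0$ and are finite on $\{|z|\ge1\}$ are proportional.

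*Proof.* By elliptic regularity, the two measures have smooth densities $\rho_1$ and $\rho_2$. Harnack's inequality [10, Corollary 8.21] states that, on a connected domain, the maximum of a nonnegative solution over a compact subset is at most a constant times its minimum. The constant depends only on the two sets, the ellipticity and the bounds on the coefficients. In particular, $\rho_1,\rho_2>0$.

Rescaling by $t\le1$ turns $\mathcal A$ into a multiple of $\mathcal L+t^{p+2}F\cdot\nabla$. There is thus a constant $C$, independent of $t\le1$, such that positive solutions on $\{t/2<|z|<2t\}$ vary by a factor at most $C$ on $\{|z|=t\}$.

The ratio $u=\rho_1/\rho_2$ solves an elliptic equation without zeroth-order term. We first show, in the manner of [9], that it has a limit at $0$. Exchanging the two densities if necessary, assume that $u_0=\liminf_{z\to0}u$ is finite.

For $\varepsilon>0$, the function $\rho_1-(u_0-\varepsilon)\rho_2$ is a positive solution near $0$. There are arbitrarily small spheres on which $\min u\le u_0+\varepsilon$. On these spheres, Harnack's inequality gives $\max u\le u_0+2C^2\varepsilon$. The maximum principle extends this bound to the annuli between them. Hence $u\to u_0$ at $0$.

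Let $\Phi$ be smooth, convex, Lipschitz, and zero near $u_0$. Then $\Phi(u)\rho_2$ vanishes near $0$, is integrable, and satisfies

$$\mathcal A^*(\Phi(u)\rho_2)=\rho_2\,\Phi''(u)\,\nabla u^Ta\nabla u.$$

Integrate against $1-\chi(|z|/T)$. The image of this function under $\mathcal A$ is bounded uniformly in $T\ge1$ and supported in $\{|z|\ge T\}$. Letting $T\to\infty$ gives

$$\int\rho_2\,\Phi''(u)\,\nabla u^Ta\nabla u\,dz=0.$$

As $\Phi$ is arbitrary, $\nabla u=0$ wherever $u\ne u_0$. The function $(u-u_0)^2$ is therefore constant on $\mathbb R^d\setminus\{0\}$, and $u\equiv u_0$. ∎
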